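# PURE EQUILIBRIA BEYOND REWARD POTENTIALS: CHARACTERIZATION, COMPLEXITY, AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov game with additive transitions has a deterministic equilibrium if its rewards form a potential game in every state. We determine exactly which rewards can replace the potential ones: the games that keep a pure Nash equilibrium whatever prices are attached to the players' own actions. We characterize these games, for any number of players, by a topological condition. For two players, the condition says that they agree on an optimal assignment in every square subgame. The characterization and a companion optimal-transport criterion recover existence theorems for potential, supermodular, aggregative, and player-specific congestion games. They also settle a problem posed by Milchtaich in 2006: a network guarantees pure equilibria under player-specific costs if and only if it has neither $K_4$ nor the doubled triangle as a minor. Finding these pure equilibria is PPAD-complete.

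## 1 INTRODUCTION

This paper connects three subjects: *Markov games with additive transitions*, the *existence of pure equilibria*, and *optimal transport*.

*Additive transitions* are mixtures of kernels, each controlled by one player. Stationary equilibria remain intractable under this assumption (Daskalakis et al., 2023; Farina et al., 2026). Our starting point is the paper [RPMG], which shows that deterministic nonstationary equilibria exist if the rewards also admit a potential in each state. Its key observation is that the future then acts on each player as a price on her own action, and prices preserve potentials. It closes by asking about other structures on the rewards.

*Pure equilibria* are known to exist in potential games (Rosenthal, 1973; Monderer & Shapley, 1996), supermodular games (Topkis, 1979), aggregative games with monotone replies (Novshek, 1985; Kukushkin, 2005), and player-specific singleton or matroid congestion games (Milchtaich, 1996; Ackermann et al., 2009). These are sufficient conditions, with separate proofs. Existence under all own-action shocks is the existence part of the coherency problem in econometrics (Tamer, 2003). It is stronger than existence in all subgames (Fabrikant et al., 2010), and we know of no earlier characterization of it for general finite games.

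*Optimal transport* seeks the best joint distribution with given marginals. We show that players need not share a potential for a pure equilibrium to exist. It suffices that they agree on how best to correlate their actions. The proof concavifies the game and decomposes a fractional equilibrium, a method used for markets by Danilov et al. (2001) and for kernels of digraphs by Aharoni & Holzman (1998).

**Outline of our contributions.** We answer the question

$$\text{Which rewards guarantee deterministic equilibria under additive transitions?}\qquad(\star)$$

Theorem 3.1 reduces $(\star)$ to a property of normal-form games. Theorem 3.2 characterizes that property for any number of players. Theorem 3.3 gives the transport criterion, which Theorem 3.4 shows to be exact for two players. We then classify the action sets (Theorem 4.1) and the networks (Theorem 4.2) that guarantee pure equilibria under player-specific congestion costs. Theorem 4.3 shows that finding these equilibria is PPAD-complete. Hence no efficient local-search argument can replace our fixed-point argument, unless PPAD ⊆ PLS.

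## 2 PRELIMINARIES

**Notation.** Player $i\in[n]$ has a finite action set $A_i$. We write $A=\prod_iA_i$ and $X=\prod_i\Delta(A_i)$. A *lottery* is an element of $\Delta(A)$. It is a *coupling* of $x\in X$ if its marginals are $x_1,\dots,x_n$.

### 2.1 NORMAL-FORM GAMES WITH PRICES

A game $u$ consists of payoffs $u_i:A\to\mathbb R$. Given *prices* $p_i\in\mathbb R^{A_i}$, the game $u+p$ has payoffs $u_i(a)+p_i(a_i)$. Let $\mathrm{NE}(p)$ be its set of pure Nash equilibria.

**Definition 2.1** (Robust game). *A game is robust if $\mathrm{NE}(p)\ne\emptyset$ for every $p$.*

A *subgame* is a restriction to a nonempty product $B=\prod_iB_i\subseteq A$. Subgames of robust games are robust, since very negative prices exclude actions.

**Definition 2.2** (Monotone set). *A nonempty set $F\subseteq A$ is monotone if, for every player $i$ and all $a^1,\dots,a^k\in F$, with $a^{k+1}=a^1$,*

$$\sum_{t=1}^k u_i(a^t)\ \ge\ \sum_{t=1}^k u_i(a_i^{t+1},a^t_{-i}).\tag{1}$$

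*We write $M(B)$ for the set of lotteries on $B$ with monotone support.*

Thus no player gains by reshuffling her own actions among the profiles of $F$. Prices cancel in (1). The next lemma is Rochet's (1987) criterion, applied to each player.

**Lemma 2.1.** *A nonempty set $F$ is monotone if and only if $F\subseteq\mathrm{NE}(p)$ for some $p$.*

**Proof.** Summing the equilibrium inequalities gives (1). Conversely, consider the system

$$p_i(b)-p_i(a_i)\le u_i(a)-u_i(b,a_{-i}),$$

where $a\in F$ and $b$ ranges over the actions that $i$ uses in $F$. These difference constraints have no negative cycle, by (1), so they are solvable. Give all other actions very negative prices. □

We say that such a $p$ *supports* $F$.

### 2.2 MARKOV GAMES

A Markov game has a finite state space, a horizon $H$, rewards $r_{i,h}(s,a)$ and kernels $\mathbb P_h(\cdot|s,a)$. Its *stage game* at $(s,h)$ has payoffs $r_{i,h}(s,\cdot)$. A deterministic Markov policy profile, with values $V_{i,h}$, is a *Markov perfect equilibrium* (MPE) if at every $(s,h)$ it plays a pure equilibrium of

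$$Q_i(a)=r_{i,h}(s,a)+\sum_{s'}\mathbb P_h(s'|s,a)V_{i,h+1}(s').$$

**Definition 2.3** (Additive transitions). *Transitions are additive if, at each $(s,h)$, we have $\mathbb P_h(\cdot|s,a)=\sum_j\omega_j\mathbb P_j(\cdot|a_j)$ for some kernels $\mathbb P_j$ and some probability vector $\omega$.*

### 2.3 AN EXAMPLE

For a function on $\{0,1\}^2$, let $\delta(g)=g(0,0)-g(0,1)-g(1,0)+g(1,1)$. A $2\times2$ game with $\delta(u_1)\delta(u_2)<0$ is not robust. Choose prices that make each player indifferent against a uniform opponent. Then one player strictly prefers to match and the other to mismatch.

## 3 MAIN RESULTS

### 3.1 WHAT MARKOV GAMES REQUIRE

**Theorem 3.1.**

*(a) A Markov game with additive transitions and robust stage games has a deterministic MPE. One can be computed exactly in time polynomial in the size of the reward and transition tables.*

*(b) If $u$ is not robust, some Markov game with additive transitions, first stage game $u$, and action-independent rewards afterwards has no pure Nash equilibrium.*

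*(c) If a kernel $\mathbb P(\cdot|a)$ is not additive, then for every $u$ there are prices $p$ and terminal rewards such that playing $u+p$ and moving by $\mathbb P$ has no pure Nash equilibrium.*

**Proof.** (a) Use the backward induction of [RPMG]. The continuation term of $Q_i$ is a sum over $j$ of functions of $a_j$. The term $j=i$ is a price, and the other terms do not affect the incentives of $i$. So $Q$ has a pure equilibrium, which enumeration finds.

(b) Let $\mathrm{NE}(p)=\emptyset$. After the first step, draw $i$ uniformly and move to an absorbing state $(i,a_i)$. There $i$ collects $np_i(a_i)$ in total and the others collect nothing. The first step is then the game $u+p$.

(c) Suppose that $\delta(\mathbb P(s'|\cdot))=0$ for every $s'$ on every $2\times2$ subgame. Then $\mathbb P(s'|a)=c(s')+\sum_jg_j(s',a_j)$, normalized so that $\min_bg_j(s',b)=0$. This gives $c\ge0$. Each sum $\sum_{s'}g_j(s',b)$ is independent of $b$, because probabilities sum to one. Absorbing $c$ into $g_1$ shows that $\mathbb P$ is additive.

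Hence $\delta(\mathbb P(s'|\cdot))\neq0$ for some $s'$ and some $2\times2$ subgame. Give its two players terminal rewards $L$ and $-L$ at $s'$, and zero elsewhere. For large $L$, Section 2.3 shows that the resulting game $Q$ is not robust. □

### 3.2 THE CHARACTERIZATION

**Theorem 3.2.** *For a finite game with any number of players, the following are equivalent.*

1. *The game is robust.*
2. *For every subgame $B$, the space $M(B)$ is contractible.*
3. *There is a continuous map $\mu:X\to M(A)$ with $\operatorname{supp}\mu(x)\subseteq\prod_i\operatorname{supp}x_i$ for all $x$.*

**Proof.** (1 ⇒ 2). Work in the robust subgame $B$. Take a cube $D$ of prices containing a supporting price for each monotone set. The polytopes $K_a=\{p\in D:a\in\mathrm{NE}(p)\}$, for $a\in B$, cover $D$. By Lemma 2.1, $\bigcap_{a\in F}K_a\ne\emptyset$ exactly when $F$ is monotone. Thus $M(B)$ is the nerve of this cover. The nerve theorem says that a finite union of convex polytopes is homotopy equivalent to its nerve (Björner, 1995). So $M(B)$ is contractible.

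(2 ⇒ 3). The faces of $X$ are the sets $X_B=\prod_i\Delta(B_i)$. We define $\mu$ by induction on dimension, keeping $\mu(X_B)\subseteq M(B)$. Each vertex goes to the corresponding point mass. The boundary of a larger face $X_B$ is already mapped into $M(B)$. Since $X_B$ is a ball and $M(B)$ is contractible, the map extends over $X_B$.

(3 ⇒ 1). Condition 3 is unaffected by prices, so it suffices to find a pure equilibrium of $u$. Take $D$ as above for $B=A$. On $X\times D$, consider the correspondence

$$(x,q)\ \mapsto\ \Big(\arg\min_{x'\in X}\sum_i q_i\cdot x_i'\Big)\times\big\{q'\in D:\operatorname{supp}\mu(x)\subseteq\mathrm{NE}(q')\big\}.$$

Its values are nonempty and convex. Its graph is closed, because $x^k\to x$ implies $\operatorname{supp}\mu(x)\subseteq\operatorname{supp}\mu(x^k)$ for large $k$. Kakutani's theorem gives a fixed point $(x,q)$.

Let $a\in\operatorname{supp}\mu(x)$. Then $a_i\in\operatorname{supp}x_i$, so $a_i$ minimizes $q_i$. Since $a\in\mathrm{NE}(q)$, every $b\in A_i$ satisfies

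$$u_i(a)-u_i(b,a_{-i})\ \ge\ q_i(b)-q_i(a_i)\ \ge\ 0.\qquad\square$$

**Corollary 3.1** (Comparison). *If $u$ is robust and every monotone set of $u$ is monotone for $u'$, then $u'$ is robust.*

**Proof.** The same map $\mu$ serves for both games. □

### 3.3 AN OPTIMAL-TRANSPORT CRITERION

Call $\Phi_i:A\to\mathbb R$ a *private potential* of $i$ if $\Phi_i-u_i$ does not depend on $a_i$. Fix *feature maps* $f_i:A_i\to\mathbb R^{d_i}$ and put $Z_i=\operatorname{conv}f_i(A_i)$. For $z\in Z=\prod_iZ_i$, let $\Pi(z)$ be the set of lotteries with $\mathbb Ef_i(a_i)=z_i$ for all $i$. With *indicator features*, which send the actions to distinct unit vectors, $\Pi(z)$ is the set of couplings of $z$.

**Theorem 3.3.** *Suppose there are private potentials such that, for every $z\in Z$, one lottery maximizes all of $\mathbb E\Phi_1,\dots,\mathbb E\Phi_n$ over $\Pi(z)$. Then $u+p$ has a pure equilibrium whenever each $p_i$ is linear in $f_i$. With indicator features, $u$ is robust.*

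**Proof.** A linear price has constant expectation on $\Pi(z)$, so we may absorb it into $u_i$ and $\Phi_i$. Define

$$\hat\Phi_i(z)=\max_{\nu\in\Pi(z)}\mathbb E_\nu\Phi_i.$$

Its graph is the upper boundary of a polytope, so it is concave and continuous. A game with compact convex strategy sets and continuous concave payoffs has a Nash equilibrium (Rosen, 1965). Let $z$ be an equilibrium of the game $(Z_i,\hat\Phi_i)_i$, and let $\mu\in\Pi(z)$ be a common maximizer.

Let $R_i(a)=\max_bu_i(b,a_{-i})-u_i(a)\ge0$. Draw $a\sim\mu$ and replace $a_i$ by a best response to $a_{-i}$. The new lottery lies in $\Pi(z_i',z_{-i})$ for some $z_i'$, and $\mathbb E\Phi_i$ has increased by $\mathbb E_\mu R_i$. Therefore

$$\mathbb E_\mu R_i\ \le\ \max_{y\in Z_i}\hat\Phi_i(y,z_{-i})-\hat\Phi_i(z).\tag{2}$$

The right side is zero for every $i$. So every profile in the support of $\mu$ is a pure equilibrium. □

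For two players the criterion is exact. An *assignment* in a subgame with $|B_1|=|B_2|$ is a perfect matching of $B_1$ with $B_2$. Its value to player $i$ is the sum of $u_i$ over the matched pairs.

**Theorem 3.4.** *For a two-player game, the following are equivalent.*

1. *The game is robust.*
2. *Every $x\in X$ has a coupling that is optimal for both players.*
3. *Every square subgame has an assignment that is optimal for both players.*

**Proof.** (1 ⇒ 2). Fix $x$, and let $L$ exceed the range of both payoffs. Let $D$ be the cube of prices with entries in $[0,L]$, and write $\mu_i$ for the marginals of $\mu$. Kakutani's theorem gives a fixed point of

$$(p,\mu)\ \mapsto\ \Big(\arg\max_{p'\in D}\sum_ip_i'\cdot(x_i-\mu_i)\Big)\times\Delta(\mathrm{NE}(p)).$$

Suppose $\mu_i\ne x_i$. Then $\mu_i(b)>x_i(b)$ and $\mu_i(b')<x_i(b')$ for some $b,b'$, so $p_i(b)=0$ and $p_i(b')=L$. Now $b$ is strictly dominated, contradicting $\mu_i(b)>0$. Hence $\mu$ is a coupling of $x$.

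Under $\mu$, player $i$ always plays a best response. So $\mu$ maximizes $\mathbb E[u_i+p_i]$ among couplings of $x$, and the price term is the same for all of them.

(2 ⇒ 3). Take uniform marginals on $B_1$ and $B_2$. By Birkhoff's theorem, the common optimal coupling is a mixture of assignments. Each of these is optimal for both players.

(3 ⇒ 1). Suppose $\mathrm{NE}(p)=\emptyset$. Such prices form an open set, so we may assume that best responses to pure actions are unique. Alternating best responses enter a cycle through distinct rows $a^1,\dots,a^k$ and distinct columns $b^1,\dots,b^k$, with $k\ge2$. Here $b^t$ responds to $a^t$, and $a^{t+1}$ responds to $b^t$.

Prices add the same constant to every assignment in this subgame. So the only optimal assignment of player 1 pairs $b^t$ with $a^{t+1}$, while that of player 2 pairs $b^t$ with $a^t$. This contradicts 3. □

For example, the game with payoff matrices $\operatorname{diag}(1,1,1)$ and $\operatorname{diag}(1,2,3)$ has no weighted potential. It is robust, because both players want every available diagonal entry.

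**Proposition 3.1.** *Deciding whether a two-player game is robust is coNP-complete.*

The proof is in Appendix A.1. Unless NP = coNP, no efficiently checkable certificate, such as a potential or an ordering of the actions, can therefore cover all robust games.

## 4 APPLICATIONS

### 4.1 CLASSICAL REWARD STRUCTURES

We use the rearrangement inequality: if $g$ has increasing differences and the pairs $(b^t,s^t)$ form a chain, no permutation of the $b^t$ increases $\sum_tg(b^t,s^t)$.

**Weighted potential games.** The private potentials can be taken to be positive multiples of one function, so Theorem 3.3 applies.

**Supermodular games.** Let $A_i\subset\mathbb R$, and let $u_i$ have increasing differences in $(a_i,a_{-i})$. Draw one uniform $U\in[0,1]$ and let each player play the $U$-quantile of $x_i$. This lottery is continuous in $x$. Its support is a chain, hence monotone, so Theorem 3.2 applies.

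**Aggregative games.** Let $A_i\subset\mathbb R$ and $u_i=g_i(a_i,s_i)$, where $s_i=\sum_{j\ne i}w_{ij}a_j$. Suppose $w$ is symmetric, with entries of any sign, and $g_i$ has increasing differences. The payoffs $a_is_i$ form a potential game. In any of its monotone sets, (1) with $k=2$ shows that the pairs $(a_i,s_i)$ form a chain. Corollary 3.1 now shows that $u$ is robust.

### 4.2 PLAYER-SPECIFIC CONGESTION REWARDS

Actions are now sets of resources, and $n_e(a)$ counts the users of resource $e$. Player $i$ has her own nondecreasing costs $c_{ie}$, and

$$u_i(a)=-\sum_{e\in a_i}c_{ie}(n_e(a)).$$

Call a lottery *balanced* if each $n_e$ takes at most two values on its support, and these are consecutive.

**Lemma 4.1.** *Suppose that $z$ determines the mean loads $\ell_e(z)=\mathbb En_e$, and that every $\Pi(z)$ contains a balanced lottery. Then the hypothesis of Theorem 3.3 holds for all costs.*

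**Proof.** Let $C_{ie}(k)=\sum_{t=1}^kc_{ie}(t)$, interpolated linearly between integers. This function is convex, and $\Phi_i=-\sum_eC_{ie}(n_e)$ is a private potential. Jensen's inequality gives $\mathbb E\Phi_i\le-\sum_eC_{ie}(\ell_e(z))$ on $\Pi(z)$. A balanced lottery attains equality for every $i$. □

Let $\mathcal F$ be a family of sets of resources. Two resources *cross* if $\mathcal F$ has members containing both, neither, only the first, and only the second.

**Theorem 4.1.** *All player-specific congestion games with action sets $A_i\subseteq\mathcal F$ are robust if and only if no two resources cross.*

**Proof.** Suppose $e$ and $e'$ cross. Let player 1 choose between "both" and "neither", and player 2 between "only $e$" and "only $e'$". Put $c_{1e}(k)=c_{2e'}(k)=k$, with all other costs zero. Then $\delta(u_1)\delta(u_2)<0$.

Suppose no two resources cross, and fix $a^0\in\mathcal F$. Let $\mathcal F_e$ be whichever of $\{b\in\mathcal F:e\in b\}$ and its complement omits $a^0$. These sets form a laminar family: any two are nested or disjoint. The number of players choosing from $\mathcal F_e$ is $n_e$ or $n-n_e$.

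Given $x\in X$, let $m_e(x)=\sum_ix_i(\mathcal F_e)$. Consider the polytope

$$\{y\in X:\ \lfloor m_e(x)\rfloor\le m_e(y)\le\lceil m_e(x)\rceil\ \text{ for all }e\}.$$

Its constraints come from two laminar families, one for the players and one for the resources. The incidence matrix of a union of two laminar families is totally unimodular (Edmonds, 1970), so the polytope is integral. Writing $x$ as a mixture of its vertices gives a balanced coupling. Lemma 4.1 applies with indicator features. □

This rounding step is the one used by Budish et al. (2013) for random assignment. Milchtaich's (1996) theorem is the case in which $\mathcal F$ consists of singletons.

### 4.3 ROUTING GAMES

A *network* is an undirected multigraph with distinct terminals $o,d$, in which every vertex and edge lies on a simple $o$–$d$ path. A *routing game* on it gives each edge a direction, a set of permitted players, and nonnegative nondecreasing player-specific costs. A player's actions, or *routes*, are her permitted simple directed $o$–$d$ paths. Each player has at least one.

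Milchtaich (2006) asked which networks guarantee a pure equilibrium, and gave positive cases and counterexamples. He later solved the analogous problem for weighted players and left this one open (Milchtaich, 2015). The *doubled triangle* has three vertices, with two parallel edges between each pair.

**Theorem 4.2.** *Every routing game on a network $G$ has a pure Nash equilibrium if and only if $G$ has neither $K_4$ nor the doubled triangle as a minor.*

The proof is in Appendix A.2. When the directions are acyclic, it allows arbitrary prices on edges. The induction of Theorem 3.1(a) then gives deterministic MPEs for Markov games with these rewards and additive transitions, provided each $\mathbb P_j$ is affine in the incidence vector of the route.

**Theorem 4.3.** *Finding a pure Nash equilibrium is PPAD-complete for each of the two classes of games for which Theorems 4.1 and 4.2 guarantee one. Hardness holds with two routes per player and costs in $\{0,1,2\}$.*

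The proof is in Appendix A.3. With costs shared by all players, the problem lies in PLS (Fabrikant et al., 2004). PPAD-completeness was known for approximate pure equilibria of Lipschitz games (Goldberg & Katzman, 2023).

Our hard instances have integer costs, so hardness persists for pure $\epsilon$-equilibria with any $\epsilon<1$. Unless PPAD = FP, the running time in Theorem 3.1(a) therefore cannot be made polynomial for all succinctly described robust rewards, even at constant accuracy.

## 5 CONCLUSIONS

We identified and characterized the rewards that guarantee deterministic equilibria under additive transitions. They include several classical families, and also games whose pure equilibria are as hard to find as Brouwer fixed points. For three or more players our exact condition is topological, and we have proved only that the transport criterion is sufficient.

**Open problems.**

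- For $n\ge3$, is a game robust whenever every $x\in X$ has a coupling with monotone support?
- For arbitrary action sets $A_1,\dots,A_n$, are balanced couplings necessary for robustness under all player-specific costs?

## A MISSING PROOFS

### A.1 PROOF OF PROPOSITION 3.1

By the proof of Theorem 3.4, a non-robust game has two assignments of one subgame that are uniquely optimal for different players and together form a single cycle. This certificate can be checked in polynomial time.

For hardness, take a Subset Sum instance with positive integers $w_1,\dots,w_k$, where $k\geq2$, and target $T\ge1$. Form a bipartite graph with rows $r_0,\dots,r_k$. For each $t\in[k]$, add columns $c_t^0,c_t^1$, both adjacent to $r_{t-1}$ and $r_t$. Add a column $c_*$ adjacent to $r_0$ and $r_k$.

At $(r_0,c_*)$, the players receive $-T+\frac12$ and $-T-\frac12$ respectively. All other payoffs are common:

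- the payoff is $w_t$ at $(r_t,c_t^1)$, and zero on the other edges;
- the payoff is $-2^jW$ on the $j$-th non-edge, where $j\ge1$ and $W=T+1+\sum_tw_t$.

Suppose the game is not robust. Along a certifying cycle, the two players' alternating sums have opposite signs. So the cycle contains $(r_0,c_*)$, and both sums have absolute value below 1. It contains no non-edge, since non-edges would contribute a nonzero multiple of $2W$. It therefore visits every row and one column of each pair. Its sums are $\sum_{t\in I}w_t-T\pm\frac12$, where $I$ records the chosen columns $c_t^1$. Hence $\sum_{t\in I}w_t=T$.

Conversely, a solution $I$ defines such a cycle. In the corresponding square subgame, one of the cycle's two assignments has values $(\frac12,-\frac12)$ and the other has values $(0,0)$. Every other assignment uses a non-edge and has value below $-1$. So the players share no optimal assignment. □

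### A.2 PROOF OF THEOREM 4.2

**Sufficiency.** Suppose $G$ has neither minor. The rounding below uses the single-commodity representation of multicommodity flows due to Truemper & Soun (1979) and Soun & Truemper (1980).

Having no $K_4$ minor, $G$ is planar. Its dual $G^*$ has no $K_4$ or $K_{2,3}$ minor, because the duals of these graphs are $K_4$ and the doubled triangle. Hence $G^*$ is outerplanar (Chartrand & Harary, 1967).

Redraw $G^*$ with all its vertices on the outer face. Let $G'$ be the dual of this drawing, and let $w$ be the vertex representing that face. Then $G'-w$ is a forest, since a cycle avoiding $w$ would separate a vertex of $G^*$ from the outer face. With the induced directions, $G$ and $G'$ have the same circulations, namely the potential differences on $G^*$. These circulations form the kernel of $N$, the incidence matrix of $G'$ with the row of $w$ removed.

Assume first that all costs are positive. Enlarge $A_i$ to all $0/1$ unit $o$–$d$ flows on the edges permitted to $i$, and use the flows as features. A flow that is not a route contains a cheaper route. So every pure equilibrium of the enlarged game is one of the original game.

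Fix a route $\pi^i$ for each player. Given $z\in Z$, put $\ell=\sum_iz_i$ and consider the following system in $y^0,\dots,y^n$:

$$Ny^i=N\pi^i\ \ (i\in[n]),\qquad Ny^0=-\sum_{i=1}^nN\pi^i,\qquad \sum_{i=0}^ny^i_e=0\ \ (e\text{ incident to }w).$$

Add the bounds $\lfloor\ell_e\rfloor\le-y_e^0\le\lceil\ell_e\rceil$. For $i\in[n]$, require $0\le y_e^i\le1$, with $y^i_e=0$ on edges forbidden to $i$.

In every solution, $\sum_{i=0}^ny^i$ is a circulation supported on a forest, so it is zero. Thus $-y^0$ is the load vector.

A variable of a forest edge occurs in two equations, with opposite signs. A variable of an edge at $w$ occurs in one conservation equation and one sum equation. We can choose the sign of that sum equation to make the two coefficients opposite, simultaneously for all $i$. The matrix is then a directed incidence matrix, hence totally unimodular.

The feasible point $(-\ell,z)$ is therefore a mixture of integer solutions. This mixture is a balanced lottery in $\Pi(z)$, so Lemma 4.1 and Theorem 3.3 give a pure equilibrium.

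For nonnegative costs, add $\eta>0$ to every cost. Some profile is an equilibrium along a sequence $\eta\to0$, and so also at $\eta=0$.

**Necessity.** A *necklace* consists of three cycles, called *beads*, joined cyclically by paths of length zero or more, and otherwise disjoint. Each bead has two distinct attachment vertices, which divide it into two *sides*.

*Step 1: finding a subgraph.* If $G$ has a $K_4$ minor, it contains a subdivision of $K_4$, since $K_4$ is cubic. Otherwise, take a doubled-triangle minor whose branch sets are trees $T_1,T_2,T_3$. In $T_k$, consider the path joining the ends of the two edges to $T_{k-1}$, and the corresponding path for $T_{k+1}$. If these paths shared an edge, splitting $T_k$ there would give a $K_4$ minor. So they share at most one vertex. Joining them by a shortest path in each $T_k$ produces a necklace.

Let $J$ be the subdivision or necklace. No single vertex separates $\{o,d\}$ from $J$, because every vertex lies on a simple $o$–$d$ path. By Menger's theorem, there are disjoint paths from $o$ and $d$ to $J$. All our routes will begin and end with these paths. We may thus assume that $o,d$ are distinct vertices of $J$.

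*Step 2: choosing costs.* A *fork* is a pair of routes that coincide except for going opposite ways around one cycle. A player permitted only the edges of a fork has exactly those two routes.

Suppose $e$ lies on the cycles of players $i$ and $j$, and on no other player's cycle. Give $i$ cost 2 on $e$ when $j$ uses it, and cost 0 otherwise. This is a nondecreasing function of the load, since the other players contribute a constant. Give her cost 1 on one edge of the opposite way around her cycle, and zero elsewhere. Her unique best response is to use $e$ exactly when $j$ does not. We say that *$i$ avoids $j$ on $e$*.

*Step 3: subdivisions of $K_4$.* Name the branch vertices $1,2,3,4$, and write $12$ for the path joining 1 and 2. Up to renaming, one of the following cases holds.

| Terminals | Fork of player 1 | Fork of player 2 | $e$ on | $e'$ on |
|---|---|---|---|---|
| both on $12$, in the order $1,o,d,2$ | $od,\ o1342d$ | $o132d,\ o142d$ | $13$ | $42$ |
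| $o\ne1$ on $12$, $d\ne3$ on $34$ | $o13d,\ o24d$ | $o14d,\ o23d$ | $o1$ | $3d$ |
| $o$ inside $12$, $d$ inside $13$ | $o1d,\ o243d$ | $o23d,\ o143d$ | $o2$ | $43$ |

In each row the routes direct the edges consistently. Player 1 uses both or neither of $e,e'$, and player 2 uses exactly one. Let 1 avoid 2 on $e$, and let 2 avoid 1 on $e'$. In a pure equilibrium we would have

$$1\text{ uses }e\iff2\text{ uses }e'\iff1\text{ does not use }e',$$

which is impossible.

*Step 4: necklaces.* A *ring* is a cycle around the necklace that uses one side of each bead. If $o$ is interior to a side, let $o^*$ be an end of that side; otherwise put $o^*=o$. Define $d^*$ likewise. Choose these ends so that the segments $oo^*$ and $d^*d$ are disjoint.

Both $o^*$ and $d^*$ lie on every ring. Direct all rings from $o^*$ to $d^*$ along both arcs, and then reverse the two segments. Each ring now has a single source: $o$ if the ring contains $o$, and otherwise $o^*$, which the segment reaches from $o$. The same holds for sinks. So every ring is the cycle of a fork.

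Give three players rings such that, in bead $k$, players $k$ and $k+1$ share one side and the third player takes the other. Indices are modulo 3. Let $k$ avoid $k+1$ on an edge of the shared side. Each player travels either clockwise or counterclockwise, and in equilibrium $k$ must choose the opposite sense to $k+1$. This cannot hold for all three values of $k$. □

### A.3 PROOF OF THEOREM 4.3

**Hardness.** A Pure-Circuit instance has nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to give the nodes values in $\{0,1,\bot\}$ that satisfy all gates:

- NOR has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022). By copying nodes through trees of PURIFY gates, we may assume that each node feeds at most one gate.

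For each node $v$, create an edge $E_v$ from $o$ to a new vertex, and two parallel edges $b_v,g_v$ from that vertex to $d$. Add one direct edge from $o$ to $d$. No two edges cross, so Theorem 4.1 applies. Every cycle contains $d$, which excludes both minors of Theorem 4.2.

Node $v$ has three $\alpha$-players and three $\beta$-players. Each chooses between the *home* route $E_vb_v$ and an *away* route specified below. Each pays 1 on the last edge of her away route. An $\alpha$-player pays 2 on $E_v$ if its load exceeds 4. A $\beta$-player pays 2 on $b_v$ if its load exceeds 3. All other costs are zero.

One of the two groups of $v$ is called *positive*. It is the $\alpha$-group if $v$ is the first output of a PURIFY gate, and the $\beta$-group otherwise. The away routes are as follows.

- If $v$ feeds a NOR gate with output $w$, its positive group has away route $E_wg_w$.
- If $v$ feeds a PURIFY gate with outputs $w,w'$, its positive group has away route $E_wg_w$, and its other group has $E_{w'}g_{w'}$.
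- Every remaining group has the direct edge.

Consider a pure equilibrium. The load of $b_v$ is exactly 3. If it were lower, some away $\beta$-player would come home, and if it were higher, some home $\beta$-player would leave. So if $x_v$ members of the positive group are away, then $3-x_v$ members of the other group are away.

Let $y_v$ be the load of $g_v$, so that $E_v$ has load $y_v+3$. The incentives of the $\alpha$-players give two rules:

- if $y_v=0$, all $\alpha$-players are home, and so all $\beta$-players are away;
- if $y_v\ge2$, all $\alpha$-players are away, and so all $\beta$-players are home.

Read $x_v=0$ as 0, $x_v=3$ as 1, and anything else as $\bot$.

For a NOR gate with inputs $v,v'$ and output $w$, we have $y_w=x_v+x_{v'}$. So $x_w=3$ if both inputs read 0, and $x_w=0$ if either reads 1.

For a PURIFY gate, $y_w=x_v$ and $y_{w'}=3-x_v$. Thus $x_w=0$ if $x_v=0$, and $x_w=3$ if $x_v\ge2$. Likewise $x_{w'}=0$ if $x_v\le1$, and $x_{w'}=3$ if $x_v=3$. All gates are satisfied.

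**Membership.** Costs are given as rational tables, and actions as lists or as a network. Scale the costs to integers. For a network with $m$ edges, replace each cost $c$ by $(m+1)c+1$. This makes the costs positive and creates no new pure equilibria.

In both classes, $Z$ is an explicit polytope and $\hat\Phi_i(z)=-\sum_eC_{ie}(\ell_e(z))$. Define

$$T_i(z)=\arg\max_{y\in Z_i}\Big\{\hat\Phi_i(y,z_{-i})-\tfrac12\|y-z_i\|^2\Big\}.$$

Convex quadratic programming evaluates $T$ in polynomial time. By strong concavity, $T$ is $\frac12$-Hölder with a constant of polynomial bit length. For such self-maps of explicit polytopes, finding $z$ with $\|T(z)-z\|\le\eta$ is in PPAD, with $\eta$ given in binary (Etessami & Yannakakis, 2010).

Let $L$ bound the Lipschitz constants of the $\hat\Phi_i$ and the diameter of $Z$. For every $y\in Z_i$, optimality of $T_i(z)$ gives

$$\hat\Phi_i(y,z_{-i})-\hat\Phi_i(T_i(z),z_{-i})\ \le\ \langle T_i(z)-z_i,\ y-T_i(z)\rangle\ \le\ L\eta.$$

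So the right side of (2) is at most $2L\eta$. Choose $\eta<1/(2nL)$.

Linear programming decomposes $z$ into a balanced lottery of polynomial support, using the integral polytopes above. Inequality (2) holds for every $z$ and every common maximizer, so this lottery satisfies $\mathbb E\sum_iR_i<1$. Regrets are nonnegative integers. Hence some profile in its support is a pure equilibrium, and we find it by checking each one. □
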